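# A Single-Path Proof for the Enumeration of Distinct Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruggieri's procedure **DTdistinct** lists, without repetitions, the decision trees that a greedy learner builds from the subsets of a feature set. We give a short proof of its correctness for every learner whose tree does not change when unused features are deleted, and for every branching order. If some features are declared as required, the trees listed are those that use all of them. The proof fixes a target tree and shows, by one case distinction, that the recursive calls compatible with it form a single path, of which only the last call outputs it. Completeness and uniqueness follow together. We also prove the hypothesis on the learner from first principles, making explicit two conditions on ties and on stopping that the original argument uses tacitly.

**Keywords:** Decision Trees, Feature Selection, Model Enumeration, Correctness Proofs

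## 1. Introduction

A complete search for good features has to account for every feature subset, but it need not train a model on each of them. A greedy decision tree learner often ignores some of the features it is given, so many subsets produce the same tree. Ruggieri (2019) exploits this in a recursive procedure, **DTdistinct**, which keeps no record of its past output. His main result, Theorem 7, is that every distinct tree is nevertheless output exactly once.

The published proof has three inductive parts. The first establishes a recurrence for powersets, which is then pruned. The second shows that the outputs are pairwise different. The third shows that a tree discarded at one call is output at another, by tracing the order in which features became required and moving to a sibling of the call or of one of its ancestors.

*The main contribution* of this paper is a proof that replaces all three parts with one observation. Let $W$ be the set of features used by a target tree. A call whose search space contains $W$ either outputs the target or passes $W$ to exactly one child. Nothing has to be said about discarded trees, and no two branches of the search have to be compared. The only hypothesis is that deleting unused features leaves a tree unchanged. The original proof relies on it too, and we derive it from explicit assumptions on the split and stopping rules.

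*A secondary contribution* concerns two related claims. Under those assumptions, a search of all feature subsets in Ruggieri's frontier order never even builds a duplicate. Moreover, given valid lower bounds on the error, the same path proves his guarantee for $\delta$-acceptable feature subsets.

Section 2 reviews earlier work. Section 3 contains the whole proof and compares our statement with the original one. Section 4 treats the two related claims, and Section 5 concludes.

## 2. Related Work

The procedure and its output test are due to Ruggieri (2017, 2019). That unused features can be deleted without changing a greedy tree is folklore, and Caruana and Freitag (1994) use it for caching. For choice functions, the corresponding condition is known as the *outcast* property (Aizerman and Malishevski, 1981). Brise and Gärtner (2009) relate a similar condition to partitions of the Boolean lattice into intervals.

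Dividing a search space according to the first disagreement with a known solution is the method of Lawler (1972). It has been used to enumerate Lasso solutions (Hara and Maehara, 2017), rule models (Hara and Ishihata, 2018), and support vector machines (Kanamori et al., 2019).

The closest argument to ours that we know is Lemma 2 of Kanamori et al. (2019), whose approach follows Hara and Maehara. They descend the search tree while keeping the support of a target model inside the available set, and the idea of such a descent should be credited to this line of work. Their descent shows that each model is *reached*. Repetitions are removed by looking up the models already found, so the argument does not cover Ruggieri's memoryless output test, which is what his second and third inductions deal with. We bound the target's features from below as well as from above. The descent then becomes unique, and the output test accepts the target exactly at its end. Our proof does not depend on any result of the works cited.

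## 3. Enumerating Distinct Decision Trees

### 3.1. On Greedy Tree Induction

Fix a training set and a finite set $F$ of features. For $X \subseteq F$, let $DT(X)$ be the finite tree built top-down from the features in $X$. We write $features(T)$ for the set of features on which a tree $T$ splits, so that $features(DT(X)) \subseteq X$.

Each node has a state $C$, consisting of the cases that reach it and its depth. If the criterion $stop(X,C)$ holds, as it always does for $X=\emptyset$, the node is a leaf whose label is determined by $C$. Otherwise a feature $a \in X$ is chosen, and $a$ and $C$ determine the test and the states of the children.

**Assumption 1** *The chosen feature maximizes a quality measure $f(a,C)$ over $a \in X$, with ties resolved by a fixed order on $F$.*

**Assumption 2** *Let $W \subseteq X$.*

*(a) If $stop(X,C)$ holds, then so does $stop(W,C)$.*

*(b) If $stop(X,C)$ fails and $W$ contains the feature chosen from $X$ at $C$, then $stop(W,C)$ fails.*

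Assumption 2 holds for criteria based on the number of cases, their purity, or the depth. It also holds if one stops when no available feature passes a quality threshold, and otherwise chooses among those that pass.

**Lemma 3** *Under Assumptions 1 and 2, let $W \subseteq X$. Every path from the root of $DT(X)$ that splits only on features in $W$ occurs unchanged in $DT(W)$. In particular,*

$$features(DT(X)) \subseteq W \subseteq X \quad\Longrightarrow\quad DT(W)=DT(X). \tag{1}$$

**Proof** Follow the path in both constructions, which start in the same state. A leaf remains a leaf by Assumption 2(a). A node that splits on $a \in W$ is still split by Assumption 2(b). The feature $a$, being best in $X$, is best in $W$, so the test and the states of the children agree. Under the premise of (1), this applies to every path. ■

### 3.2. Following One Tree Through the Search

Write $[A,B]=\{V \mid A \subseteq V \subseteq B\}$. The procedure takes two disjoint sets, the *required* features $R$ and the *optional* features $S$. The *interval* of the call is $[R,R\cup S]$, which Ruggieri denotes by $R \bowtie Pow(S)$. Algorithm 1 is his Algorithm 2, with the arguments of the recursive calls written out and the branching order left free.

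**Algorithm 1** **DTdistinct**$(R,S)$

```
1: T ← DT(R ∪ S);  U ← features(T)
2: if R ⊆ U then output T
3: list S ∩ U, in any order, as b_1, ..., b_k
4: for i = 1, ..., k do
5:    DTdistinct(R ∪ {b_(i+1), ..., b_k},  S \ {b_i, ..., b_k})
```

Thus the $i$-th child of a call has the interval

$$\big[\,R\cup\{b_{i+1},\ldots,b_k\},\ (R\cup S)\setminus\{b_i\}\,\big]. \tag{2}$$

**Theorem 4** *Let $DT$ satisfy (1), and let $R_0,S_0 \subseteq F$ be disjoint. For any choice of orders at line 3, **DTdistinct**$(R_0,S_0)$ terminates. Its outputs are precisely the trees $DT(V)$, with $V\in[R_0,R_0\cup S_0]$, that use all the required features $R_0$, and each is output once. In particular, **DTdistinct**$(\emptyset,F)$ outputs every distinct decision tree exactly once.*

**Proof** By (2), the interval of a child is a proper subset of the interval of its parent. Hence the procedure terminates and, by line 2, outputs only trees of the stated kind.

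Fix such a tree $T^*$ and let $W=features(T^*)$. By (1), $DT(W)=T^*$. Say that a call is *live* if $R\subseteq W\subseteq R\cup S$. The initial call is live. Any call that outputs $T^*$ is live by line 2, and the parent of a live call is live. At a live call there are two cases.

- **$U\subseteq W$.** By (1), $T=DT(W)=T^*$. So $R\subseteq W=U$, and the call outputs $T^*$. No child is live, since each one drops some $b_i\in W$.

- **$U\not\subseteq W$.** Then $T\neq T^*$. Since $R\subseteq W$, some $b_i$ lies outside $W$. By (2), the $i$-th child is live if and only if $b_i$ is the last of $b_1,\ldots,b_k$ outside $W$. So exactly one child is live.

The live calls therefore form a single finite path. Its last call outputs $T^*$, and no other call does. ■

### 3.3. On the Scope of the Theorem

The proof is now complete. Our formulation is more explicit than Ruggieri's in two respects, and we check that neither gives anything away.

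*Required features.* Ruggieri introduces $R$ as the set of features that a tree must use, although the wording of his Theorem 7 does not repeat this condition. The condition is vacuous for the call $(\emptyset,F)$, and it is necessary in general: if $DT(\{a\})$ is a leaf, then **DTdistinct**$(\{a\},\emptyset)$ outputs nothing. If all the trees of an interval are wanted, a small change of the output test suffices.

**Corollary 5** *Under the hypotheses of Theorem 4, replace the test at line 2 by $R\subseteq R_0\cup U$. Then the outputs are all the distinct trees $DT(V)$ with $V\in[R_0,R_0\cup S_0]$, once each.*

**Proof** Use the same proof with $W=R_0\cup features(T^*)$. In the first case we now get $R\subseteq W=R_0\cup U$, which is the new test. ■

*The learner.* Property (1) is the statement of Ruggieri's Lemma 6, on which his proof rests. It is also necessary if the recursion is to reach every tree of every interval. Indeed, for $U=features(DT(X))$ the call $(U,X\setminus U)$ builds only $DT(X)$, so all the trees of $[U,X]$ must coincide.

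Ruggieri's listed assumptions are Assumption 1, without the rule for ties, and Assumption 2(a). His proof of (1) tacitly uses consistent ties and Assumption 2(b) as well. Neither can simply be omitted.

**Example 1** *Take three cases in which a numeric feature $a$ has values $1,2,3$ and the classes are $+,-,+$. Let $b$ be a copy of $a$. Use binary threshold splits, prefer $a$ in ties, and stop when a node is pure or its depth is at least $|X|$, the root having depth $0$. Assumptions 1 and 2(a) hold. The tree $DT(\{a,b\})$ splits twice on $a$, whereas $DT(\{a\})$ splits once. The call $(\emptyset,\{a,b\})$ misses the latter tree, because its only child drops $a$.*

*Now remove the depth limit and add a third copy $c$. If ties may depend on $X$, then $DT(\{a,b,c\})$ can split twice on $a$ while $DT(\{a,b\})$ splits on $a$ and then on $b$. The call $(\emptyset,\{a,b,c\})$ misses the latter tree for the same reason.*

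## 4. Frontier Order and Acceptable Feature Subsets

### 4.1. On the Overhead of the Frontier Order

Theorem 4 allows a tree to be built several times, although it is output only once. Ruggieri (2019, Definitions 8 and 9) proposes the following order to limit such repetitions.

A decision node of $T$ is a *frontier node* for a set $Q$ if its feature is outside $Q$ and the features of all its proper ancestors are in $Q$. The *score* of $a$ for $Q$ is the number of features outside $Q$ used in the subtrees rooted at frontier nodes that split on $a$. It is positive exactly when such a node exists. The *frontier order* selects $b_k,\ldots,b_1$ in turn, with $b_i\in U\setminus Q_i$ of maximum score for $Q_i=R\cup\{b_{i+1},\ldots,b_k\}$.

**Proposition 6** *Under Assumptions 1 and 2, **DTdistinct**$(\emptyset,F)$ with the frontier order builds every distinct tree exactly once.*

**Proof** Say that $Q$ is *anchored* in $T$ if each feature of $Q$ occurs on a path from the root that splits only on features in $Q$. We claim that $R$ is anchored in $T$ at every call. This is trivial at the initial call.

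Suppose it holds at some call, so that $Q_k=R$ is anchored in $T$. For $1 \le i\le k$, the tree $T$ uses a feature outside $Q_i$, and hence has a frontier node for $Q_i$. The maximum score is then positive, so $b_i$ labels such a node. Thus, if $Q_i$ is anchored, so is $Q_{i-1}=Q_i\cup\{b_i\}$, and all the $Q_i$ are anchored in $T$. The $i$-th child requires $Q_i$ and drops only $b_i\notin Q_i$. By Lemma 3, $Q_i$ is anchored in that child's tree, which proves the claim.

It follows that $R\subseteq U$ at every call. Every tree built is therefore output, and Theorem 4 applies. ■

Ruggieri measures up to 0.035% of duplicates in his experiments. Proposition 6 concerns the mathematical model, and we have not investigated where the implementation departs from it.

### 4.2. On Acceptable Feature Subsets

Let $err$ be a real-valued error estimate and let $\delta\geq0$. Ruggieri's procedure **DTaccept**$_\delta$ modifies Algorithm 1 in two places. At line 2 it updates the least error $e_{acc}$ seen so far, together with the set $S_{acc}$ of features used by a tree attaining it. At line 3 it lists only a subset $B\subseteq S\cap U$, chosen so that

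$$e_{acc}\leq err(DT(V))+\delta\qquad\text{for all } V\in[R\cup B,\,R\cup S]. \tag{3}$$

For $B=S\cap U$, condition (3) follows from (1). A smaller $B$ is accepted only when a lower bound on these errors certifies (3). Given valid lower bounds, his Theorem 11 is obtained as follows.

**Proposition 7** *Let $DT$ satisfy (1), let $R_0,S_0$ be disjoint, and suppose that (3) holds at every call. Then **DTaccept**$_\delta(R_0,S_0)$ ends with $err(DT(S_{acc}))\leq err(DT(W))+\delta$ for every $W\in[R_0,R_0\cup S_0]$.*

**Proof** Follow the calls whose interval contains $W$. As long as $B\not\subseteq W$, the last listed feature outside $W$ selects such a child. We thus reach a call with $W\in[R\cup B,R\cup S]$, where (3) applies. From then on $e_{acc}$ cannot increase, and $err(DT(S_{acc}))=e_{acc}$ by (1). ■

## 5. Conclusions

For any learner that is unaffected by the deletion of unused features, the correctness of **DTdistinct** reduces to one question asked at each live call: does the current tree use a feature that the target does not? If it does, the last such feature identifies the only child in which to continue. If it does not, the current tree is the target and it is output. This gives completeness and uniqueness at once, for every branching order, without a powerset recurrence or an analysis of discarded trees.
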